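# Overestimating Packet Loss Is Always Safe for Two Links but Not for Three: Tight Sample Bounds for LQR with Unknown Loss Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu, Mo and Wang showed that the certainty-equivalence (CE) linear quadratic regulator over one Bernoulli packet loss channel is mean-square stabilizing whenever the loss rate is overestimated and the design exists. We determine how far this principle extends when the inputs travel over $m$ independent links. Overestimating the rates by $\Delta_1,\dots,\Delta_m$ is safe for all plants and all true rates if and only if $\sum_i\Delta_i/(1+\Delta_i)\le1$. We then study learning a static gain from offline samples. The goal is to match, with probability $1-\beta$, the optimal cost of a network whose loss rates are higher by $\epsilon$. For $\epsilon,\beta\le0.01$ and in the worst case over plants, the best CE design needs $\Theta((m^2+\epsilon^{-2})\log(m/\beta))$ samples per link. The best unrestricted design needs $\Theta(m/\epsilon+\epsilon^{-2}\log(m/\beta))$, and a rescaled CE gain attains this order. For large $m$, CE needs order $m^2\log(m/\beta)$ samples even for stability alone. All hard plants have $O(m)$ states.

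**Index Terms:** LQR, parallel lossy links, certainty equivalence, minimax lower bounds, sample complexity.

## I. Introduction

The optimal linear quadratic regulator (LQR) over a lossy network depends on the packet loss rates. The works [2], [3] solve the problem for one link with a known rate, and [4] treats several links. When a rate is unknown, it must be estimated from samples. The work [5] bounds the number of samples needed to verify stability of a given loop over one link.

The closest work is that of Zhang, Xu, Mo and Wang [1], which studies the CE controller over one link. It bounds the tolerable estimation error and the sample size in terms of the Riccati solution. One of its conclusions does not depend on the plant: an overestimated loss rate always gives a stabilizing controller [1, Theorem 2]. This supports designing for the upper end of a confidence interval.

Packet loss is a special case of multiplicative noise. For that class, [6] gives distributionally robust designs and shows that inflating the noise covariance is safe when the mean is known. The work [7] proves an $O(1/N)$ optimality gap for CE with $N$ samples, with plant-dependent constants. These finite-sample results are all upper bounds. The lower bounds in [8], [9] concern unknown system matrices.

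Two questions remain. Is overestimation safe in general, or only over a single link? Can a design other than CE use far fewer samples? We answer both for $m$ independent links, where $m=1$ is the model of [1].

1. We find exactly which overestimation errors are safe for all plants and all true rates. Every such error is safe for $m\le2$, but not for $m\ge3$ (Theorem 1).
2. For large $m$, we construct a plant with a constant stabilizability margin on which CE needs order $m^2\log(m/\beta)$ samples to stabilize, however the rates are estimated. This order is tight (Theorems 2 and 3).
3. For the cost guarantee in Definition 1, we determine the worst-case sample complexity over all learners of static gains, up to universal constants (Theorems 4 and 5). For one link, no learner beats the overestimating CE design by more than a constant factor. For many links, rescaling the CE gain reduces $m^2\log m$ to $m$ at fixed $\epsilon$ and $\beta$.

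Section II sets up the problem. Sections III, IV and V treat stability, the sample complexity of CE, and performance guarantees for general learners. Section VI gives numerical examples, and Section VII concludes.

*Notation:* $|x|$ is the Euclidean norm, $|x|_P^2=x^\top Px$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise and logarithms are natural. The symbol $\asymp$ means equality up to universal constant factors.

## II. Preliminaries

### A. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+\sum_{i=1}^m\lambda_{i,t}B_iu_{i,t}.$$
The $\lambda_{i,t}\in\{0,1\}$ are independent, and link $i$ has loss rate $q_i=\mathbb P(\lambda_{i,t}=0)\in[0,1)$. Write $s_i=1-q_i$, and likewise $\hat s_i=1-\hat q_i$ and $\bar s_i=1-\bar q_i$. A link may carry any number of inputs, including none.

A gain $K=(K_1,\dots,K_m)$ sets $u_{i,t}=K_ix_t$ and has cost
$$J_q(x_0,K)=\mathbb E\sum_{t\ge0}\Big(|x_t|_Q^2+\sum_i\lambda_{i,t}|u_{i,t}|_{R_i}^2\Big),\qquad Q,R_i>0.$$
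A *plant* consists of $A$, the $B_i$ and the weights. The gain *stabilizes at $q$* if $\mathbb E|x_t|^2\to0$ for every $x_0$. Equivalently, $\mathbb E[F\otimes F]$ has spectral radius below one, where $F=A+\sum_i\lambda_iB_iK_i$.

For $P>0$, the stage cost plus $\mathbb E|x_{t+1}|_P^2$ equals
$$\Psi_q(x,u;P)=|x|_Q^2+\Big|Ax+\sum_is_iB_iu_i\Big|_P^2+\sum_is_i\big(q_i|B_iu_i|_P^2+|u_i|_{R_i}^2\big).$$
We use the following standard facts; see [4], [6]. If the plant is stabilizable at $q$, the Riccati equation
$$|x|_P^2=\min_u\Psi_q(x,u;P)\quad\text{for all }x\tag{1}$$
has a unique solution $P(q)>0$, which is the limit of value iteration from zero. The minimizer is $u=K(q)x$, and the optimal cost is $J_q^*(x)=|x|^2_{P(q)}$. The *CE controller* for an estimate $\hat q$ is $K(\hat q)$. Throughout, $\Delta=\hat q-q$.

**Definition 1.** A plant has *margin $\epsilon$ at $q$* if $q+\epsilon\mathbf 1\in[0,1)^m$ and the plant is stabilizable at $q+\epsilon\mathbf 1$. A gain $K$ is then *$\epsilon$-good at $q$* if
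$$J_q(x,K)\le J^*_{q+\epsilon\mathbf 1}(x)\quad\text{for all }x.$$

Since $Q>0$, an $\epsilon$-good gain is stabilizing.

A *learner* sees $N$ independent samples of each link and returns a gain. It knows the plant, $\epsilon$ and $\beta$, and it may randomize. A *CE learner* returns $K(\hat q)$, where $\hat q$ is an arbitrary, possibly biased, estimate. It fails if $K(\hat q)$ does not exist.

Let $N^*(m,\epsilon,\beta)$ be the least $N$ for which some learner returns an $\epsilon$-good gain with probability at least $1-\beta$, for every plant and every $q$ at which the plant has margin $\epsilon$. Define $N^{\rm ce}(m,\epsilon,\beta)$ in the same way for CE learners.

### B. Scalar Analysis and Motivating Example

Consider $x_{t+1}=ax_t+\sum_i\lambda_{i,t}u_{i,t}$ with $R_i=r$.

**Lemma 1.** For $p>0$, put
$$w_i=\frac1{\hat q_i+r/p},\qquad C=\sum_i\hat s_iw_i,\qquad\kappa_i=\frac{w_i}{1+C}.$$
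Then $\Psi_{\hat q}(x,u;p)$ is minimized at $u_i=-a\kappa_ix$, with value $(Q+a^2p/(1+C))x^2$. At the true rates $q$, this input multiplies the second moment of the state by $a^2g$, where
$$g=\mathbb E\Big(1-\sum_i\lambda_i\kappa_i\Big)^2=\frac{(1-\sum_i\Delta_iw_i)^2+\sum_iq_is_iw_i^2}{(1+C)^2}.\tag{2}$$
If all $\hat q_i>0$, these formulas also hold for $r=0$. In that case $1+C$ equals $\Gamma=1+\sum_i\hat s_i/\hat q_i$, and $g$ equals
$$g_0=\frac1\Gamma+\frac W{\Gamma^2},\qquad W=\Big(\sum_i\frac{\Delta_i}{\hat q_i}\Big)^2-\sum_i\frac{\Delta_i(1+\Delta_i)}{\hat q_i^2}.\tag{3}$$

*Proof.* Put $y=ax+\sum_i\hat s_iu_i$. Stationarity gives $u_i=-w_iy$, so $y=ax/(1+C)$ and the minimum is $Qx^2+p(1+C)y^2$. Formula (2) is the squared mean plus the variance. For (3), substitute $w_i=1/\hat q_i$ and use $q_is_i-2\Delta_i\hat q_i=\hat q_i\hat s_i-\Delta_i(1+\Delta_i)$. ∎

The case $r=0$ shows that the scalar plant is stabilizable at $\hat q$ if and only if $a^2<\Gamma$.

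Now take $m=3$, $a=1$, $Q=3$, $r=1.3$ and $\hat q_i=0.9$. Then $P(\hat q)=13$ and $K_i(\hat q)=-10/13$. If the true rates are $q_i=0.1$, formula (2) gives $a^2g=223/169>1$. Every rate is overestimated, yet the loop is unstable.

## III. Stability Analysis

### A. General Results

The next lemma extends the Lyapunov argument of [1, Theorem 2] to several links and to rescaled gains.

**Lemma 2.** Let the plant be stabilizable at $\hat q$, let $\gamma\in\mathbb R^m$, and put
$$d_i=s_i\gamma_i-\hat s_i,\qquad\mu_i=\Delta_i-s_i(1-\gamma_i)^2.$$
Suppose that all $\mu_i\ge0$ and, with the convention $0/0=0$,
$$\sum_i\frac{d_i^2}{\mu_i+d_i^2}\le1.\tag{4}$$
Then the gain $K_i=\gamma_iK_i(\hat q)$ stabilizes at $q$, and $J_q(x,K)\le J^*_{\hat q}(x)$ for all $x$.

*Proof.* Let $P=P(\hat q)$, $u_i=K_i(\hat q)x$ and $y=Ax+\sum_i\hat s_iB_iu_i$. Write $b_i=|B_iu_i|_P^2$ and $c_i=|u_i|_{R_i}^2$. Stationarity in (1) under scaling of $u_i$ gives
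$$y^\top PB_iu_i=-\hat q_ib_i-c_i.$$
Under $K$ and $q$, the mean next state is $y+\sum_id_iB_iu_i$. Therefore
$$\begin{aligned}
\Psi_q(x,Kx;P)-|x|_P^2&=\Big|\sum_id_iB_iu_i\Big|_P^2+\sum_i(q_is_i\gamma_i^2-\hat q_i\hat s_i-2d_i\hat q_i)b_i+\sum_i(s_i\gamma_i^2-\hat s_i-2d_i)c_i\\
&=\Big|\sum_id_iB_iu_i\Big|_P^2-\sum_i(\mu_i+d_i^2)b_i-\sum_i\mu_ic_i.
\end{aligned}$$
The first term is at most $(\sum_i|d_i|\sqrt{b_i})^2$. By Cauchy–Schwarz and (4), this is at most $\sum_i(\mu_i+d_i^2)b_i$. Hence $\Psi_q(x,Kx;P)\le|x|_P^2$. Summing along the trajectory gives the cost bound, and $Q>0$ gives stability. ∎

**Corollary 1.** If $q\le\hat q$ and the plant is stabilizable at $\hat q$, then it is stabilizable at $q$, and $J_q^*\le J^*_{\hat q}$.

*Proof.* Take $\gamma_i=\hat s_i/s_i$. Then $d_i=0$ and $\mu_i=\Delta_i(1-\Delta_i/s_i)\ge0$. ∎

### B. The Exact Safe Region for Overestimation

**Theorem 1.** Let $\Delta\in[0,1)^m$ and $\phi=\sum_i\Delta_i/(1+\Delta_i)$.

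(a) If $\phi\le1$, then for every $q$ and every plant stabilizable at $\hat q=q+\Delta\in[0,1)^m$, the gain $K(\hat q)$ stabilizes at $q$ with cost at most $J^*_{\hat q}$.

(b) If $\phi>1$, there are rates $q$ and a scalar plant, stabilizable at both $q$ and $\hat q=q+\Delta$, such that $K(\hat q)$ does not stabilize at $q$.

*Proof.* (a) Apply Lemma 2 with $\gamma=\mathbf 1$, so that $d_i=\mu_i=\Delta_i$.

(b) Take $q_i=(1-\Delta_i)/2$ and $\hat q_i=(1+\Delta_i)/2$. In (3), $W=4\phi^2-4\phi>0$. We can therefore choose $a$ with $1/g_0<a^2<\Gamma$. The scalar plant is stabilizable at $\hat q$, and hence at $q$.

Set $Q=1$, so that $P(\hat q)\ge1$. As $r\to0$, we have $w_i\to1/\hat q_i$ and $a^2g\to a^2g_0>1$. Thus the loop is unstable for small $r>0$. ∎

**Remark 1.** Each term of $\phi$ is below $1/2$, so part (a) always applies when $m\le2$. For $m=1$ it recovers conclusions of [1, Theorems 2 and 8]. For $m\ge3$, a common overestimate $\delta$ is safe for all plants and rates exactly when $\delta\le1/(m-1)$. The cause is that a pessimistic design strengthens the input on every link, and the surplus inputs that arrive add up.

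## IV. Sample Complexity Analysis

Let $\bar q_i$ be the empirical loss frequency of link $i$. Hoeffding's inequality gives $\mathbb P(|\bar q_i-q_i|>\tau)\le2e^{-2N\tau^2}$.

### A. An Upper Bound for CE

**Theorem 2.** Let $\tau=\frac12\min\{\epsilon,1/m\}$ and
$$N\ge2\max\{m^2,\epsilon^{-2}\}\log(2m/\beta).$$
With probability at least $1-\beta$, the gain $K(\bar q+\tau\mathbf 1)$ is $\epsilon$-good for every plant with margin $\epsilon$ at $q$.

*Proof.* With probability at least $1-\beta$, we have $0\le\Delta_i\le2\tau$ for all $i$. Then $\phi\le1$ and $\hat q\le q+\epsilon\mathbf 1$. Apply Theorem 1(a) and Corollary 1. ∎

### B. A Matching Lower Bound

The hard plant is built from the following *swap block*. It uses a set $S$ of links, each carrying two inputs:
$$x_1^+=ax_2+\sum_{i\in S}\lambda_iu_{i1},\qquad x_2^+=ax_1+\sum_{i\in S}\lambda_iu_{i2}.$$
The weights are $Q=I$ and $R_i=\operatorname{diag}(r,1/r)$, with $0<r\le1$. The expensive second inputs give the block a large margin, but the optimal design avoids them when it can.

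For diagonal $P$, the minimization in (1) splits into two instances of Lemma 1. Value iteration therefore gives $P(\hat q)=\operatorname{diag}(p_1,p_2)$, with
$$p_2=1+\frac{a^2p_1}{1+C_1},\qquad p_1=1+\frac{a^2p_2}{1+C_2}.\tag{5}$$
Here $C_j$, $\kappa_{ij}$ and $g_j$ are the quantities of Lemma 1 formed from
$$w_{i1}=\frac1{\hat q_i+r/p_1},\qquad w_{i2}=\frac1{\hat q_i+1/(rp_2)}\le rp_2.$$
Over two steps, $K(\hat q)$ multiplies $\mathbb Ex_1^2$ by $a^4g_1g_2$. From (2) we also have
$$g_2\ge1-2\sum_{i\in S}s_i\kappa_{i2}.\tag{6}$$

A swap block with $S=\{i\}$ and $a^4=1/\theta$ is called a *threshold block at $\theta$*. It has two properties.

- **(T1)** It is stabilizable at every loss rate below $\sqrt\theta$. Use $u_i=-a(x_2,x_1)$.
- **(T2)** Fix $\theta'<\theta$. At every loss rate up to $\theta'$, its optimal cost is at most $c_0|x|^2$, with $c_0$ independent of $r$. Use $u_i=(-ax_2,0)$, whose two-step factor is at most $\theta'/\theta$.

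In a direct sum of blocks, each link carries the inputs of all blocks that use it. By uniqueness in (1), $P(\hat q)$ and $K(\hat q)$ are then block diagonal.

We also need a lower bound for one-sided estimation.

**Lemma 3.** Let $0<\eta<1/2$ and $\beta\le1/16$. Suppose that, for every $q\in\{\frac12-\eta,\frac12\}^m$, an estimator $\tilde q$ satisfies
$$\tilde q\ge q\quad\text{and}\quad\sum_i(\tilde q_i-q_i)\le m\eta/8\tag{7}$$
with probability at least $1-\beta$. Then $N\ge\frac1{4\eta^2}\log\frac m{32\beta}$.

*Proof.* Draw $q$ uniformly, and call a link *low* or *high* according to its rate. Let $G$ be the event (7) and let $L=\{i:\tilde q_i<1/2\}$. On $G$, every link in $L$ is low, and at most $m/8$ low links lie outside $L$. Hence
$$\mathbb E[1_G|L|]\ge m(1/2-\beta-1/8)\ge5m/16.$$

Let $\Lambda_j$ be the likelihood ratio, high against low, of the samples of link $j$. Let $E_j$ be the event that $j$ is the only high link in $L$. Changing the rate of link $j$ from high to low gives
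$$\mathbb P(E_j)=\mathbb E\big[\Lambda_j1\{j\in L,\ \text{all links in }L\text{ are low}\}\big]\ge\mathbb E\big[\Lambda_j1_G1\{j\in L\}\big].$$

Put $X=e^{4N\eta^2}$. Given that $j$ is low, $\Lambda_j^{-1}$ has mean $(1+4\eta^2)^N\le X$. By Markov's inequality, the probability that $j$ is low and $\Lambda_j<1/(8X)$ is at most $1/16$.

The events $E_j$ are disjoint and lie outside $G$. Therefore
$$\beta\ge\sum_j\mathbb P(E_j)\ge\frac1{8X}\Big(\frac{5m}{16}-\frac m{16}\Big)=\frac m{32X}.\qquad∎$$

**Theorem 3.** Let $m\ge2^{15}$, $\eta=256/m$ and $\beta\le1/16$. There is a plant with $5m+2$ states that has margin $0.01$ at every $q\in\{\frac12-\eta,\frac12\}^m$ and has the following property. Any CE learner that stabilizes it with probability at least $1-\beta$ at each such $q$ needs
$$N\ge2^{-18}m^2\log\frac m{32\beta}.$$

*Proof.* Put $M=m+1$, and take the direct sum of these blocks:

- for each link, a scalar plant on that link with $a^2=1/0.52$ and unit weights;
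- for each link, threshold blocks at $\frac12-\frac1{2m}$ and at $\frac12-\eta-\frac1{2m}$;
- one swap block on all links with $a^4=M$.

All blocks are stabilizable at $0.51\cdot\mathbf 1$, which proves the margin. For the threshold blocks this is (T1). For the others it follows from $a^2<\Gamma$.

Suppose that $K(\hat q)$ exists and stabilizes at $q$. The scalar blocks force $\hat q_i<0.52$. We derive two more constraints, which hold for all such $q$ and $\hat q$ once $r$ is small enough in terms of $m$.

*Step 1: $\Delta_i>-1/m$ for every $i$.* Otherwise, consider the threshold block of link $i$ at $\theta=q_i-\frac1{2m}$. Since $\hat q_i\le\theta-\frac1{2m}$, property (T2) gives $p_2\le c_0$. Hence $\kappa_{i2}\le rc_0$. Also $g_1\ge q_i$, because a lost input has no effect. By (6),
$$a^4g_1g_2\ge(q_i/\theta)(1-2rc_0)>1$$
for small $r$. This contradicts stability.

In particular, $\hat q_i\in[0.49,0.52]$ and $\Delta_i\le0.03$.

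*Step 2: $D:=\sum_i\max\{\Delta_i,0\}<31$.* Suppose that $D\ge31$, and consider the last block. Put $\xi=D/M$, so that $31/M\le\xi\le0.03$. Below, $o(1)$ refers to $r\to0$ and is uniform in $q$ and $\hat q$.

We have $\Gamma-M=\sum_i(1-2\hat q_i)/\hat q_i$ and $-257/m\le\hat q_i-\frac12\le\max\{\Delta_i,0\}$. Thus
$$M-4D\le\Gamma\le M+1050.\tag{8}$$
It follows that $\Gamma/M\le\min\{1+34\xi,\,1.04\}$.

By Step 1, the negative parts of $\Delta$ sum to at most one. The quantity $W$ in (3) therefore satisfies
$$W\ge\Big(\frac D{0.52}-\frac1{0.49}\Big)^2-\frac{1.03D}{0.49^2}\ge(1.85D)^2-4.3D\ge100D.$$
Since $p_1\ge1$, we have $1+C_1=\Gamma+o(1)$ and $g_1=g_0+o(1)$. Hence
$$a^4g_1\ge1-34\xi+\frac{100\xi}{1.04^2}-o(1)\ge1+58\xi-o(1).\tag{9}$$

Next we bound $g_2$. Eliminating $p_1$ from (5) gives $0<p_2\zeta\le1+a^2$, where
$$\zeta=1-\frac M{(1+C_1)(1+C_2)}.$$
Since $C_2\le mrp_2$, we get $C_2\zeta=o(1)$, so $\min\{C_2,\zeta\}=o(1)$. Moreover,
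$$\frac{C_2}{1+C_2}=1-(1-\zeta)\frac{1+C_1}M.$$
Whichever of $C_2$ and $\zeta$ is smaller, (8) gives $C_2/(1+C_2)\le4\xi+o(1)$. Because $s_i\le\frac32\hat s_i$, inequality (6) yields
$$g_2\ge1-\frac{3C_2}{1+C_2}\ge1-12\xi-o(1).\tag{10}$$

For $\xi\le0.03$, we have $(1+58\xi)(1-12\xi)\ge1+25\xi$. So (9) and (10) give $a^4g_1g_2>1$ for small $r$, again contradicting stability.

*Step 3.* Whenever the learner stabilizes, the estimate $\tilde q=\hat q+\mathbf 1/m$ satisfies $\tilde q\ge q$ and $\sum_i(\tilde q_i-q_i)\le32=m\eta/8$. Lemma 3 completes the proof. ∎

## V. Performance Analysis

### A. A Rescaled CE Controller

A CE design uses one number per link to set both the mean and the variance of the delivered input. Following the idea of covariance inflation in [6], we separate these roles. We design for higher loss rates, and then remove the expected surplus of input:
$$\hat q=\bar q+\frac\epsilon4\mathbf 1,\qquad K_i=\frac{\hat s_i}{\bar s_i}K_i(\hat q).\tag{11}$$
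Like CE, this requires solving one Riccati equation.

**Theorem 4.** Let $\epsilon,\beta\in(0,1)$ and
$$N\ge\frac{5m}\epsilon+\frac{72}{\epsilon^2}\log\frac{4m}\beta.$$
With probability at least $1-\beta$, the gain (11) is $\epsilon$-good for every plant with margin $\epsilon$ at $q$.

*Proof.* Put $e=\bar q-q$. By Hoeffding's inequality, $\max_i|e_i|\le\epsilon/12$ except with probability $\beta/2$.

Hoeffding's lemma gives $\mathbb E\exp(te_i)\le\exp(t^2/(8N))$. Averaging over $t=\sqrt{2N}Z$, with $Z$ standard normal, gives $\mathbb E\exp(Ne_i^2)\le\sqrt2$. Therefore
$$\mathbb P(|e|^2>\epsilon/12)\le2^{m/2}\exp(-N\epsilon/12)\le\beta/2.$$

Assume that $\max_i|e_i|\le\epsilon/12$ and $|e|^2\le\epsilon/12$. Then $\epsilon/6\le\Delta_i\le\epsilon/3$. The margin implies $s_i>\epsilon$, so $\bar s_i\ge\frac{11}{12}s_i$. In Lemma 2, take $\gamma_i=\hat s_i/\bar s_i\in(0,1)$. Then
$$d_i=\gamma_ie_i,\qquad\mu_i=\Delta_i-\frac{s_i\epsilon^2}{16\bar s_i^2}\ge\frac\epsilon6-\frac{9\epsilon}{121}\ge\frac\epsilon{12}.$$
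So (4) holds. Lemma 2 and Corollary 1 give $J_q(x,K)\le J^*_{\hat q}(x)\le J^*_{q+\epsilon\mathbf 1}(x)$. ∎

### B. Lower Bounds for All Learners

Neither term in Theorem 4 can be improved beyond a constant factor. As in [8], we construct instances that no single gain can serve. We then apply standard testing inequalities [10].

**Theorem 5.** Let $0<\epsilon,\beta\le0.01$.

(a) For every $m\ge1$ and $\alpha\ge1$, there is a plant with $2m$ states with the following property. Suppose that, at each $q$ with margin $\epsilon$, a learner achieves $J_q(\cdot,K)\le\alpha J^*_{q+\epsilon\mathbf 1}$ with probability at least $1-\beta$. Then
$$N\ge\frac{\log(m/\beta)}{74\epsilon^2}.$$

(b) For $m\ge2^{15}$, there is a plant with $2m+1$ states with the following property. Suppose that, at each $q$ with margin $\epsilon$, a learner returns an $\epsilon$-good gain with probability at least $1-\beta$. Then
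$$N\ge2^{-15}\,m/\epsilon.$$

(c) Let $m\ge400/\epsilon$. Suppose that, at each $q$ and with probability at least $1-\beta$, a learner stabilizes all scalar plants with margin $\epsilon$ from one common set of samples. Then the bound in (b) also holds.

*Proof of (a).* Take one threshold block at $\theta=1/2$ on each link. Let $q^0=(\frac12-2\epsilon)\mathbf 1$, and obtain $q^j$ by raising entry $j$ to $\frac12+\epsilon$. By (T1), the plant has margin $\epsilon$ at all these rates.

We claim that, for small $r$, no gain both meets the cost bound at $q^0$ and stabilizes at some $q^j$. Suppose that such gains exist along a sequence $r\to0$. We may assume that $j$ is fixed. Let $K_{i2}$ be the row of $K_i$ that produces the expensive input. The input cost at time $0$, the state variance at time $1$, and (T2) give
$$\sum_i\Big(\frac{s_i^0}r|K_{i2}x|^2+q_i^0s_i^0|K_ix|^2\Big)\le\alpha c_0|x|^2.$$
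A subsequence therefore converges to a gain with all $K_{i2}=0$. The matrices $A$ and $B_i$ do not depend on $r$. By continuity, $\mathbb E[F\otimes F]$ at $q^j$ has spectral radius at most one for this limit gain.

Under the limit gain, block $j$ obeys $x_2^+=ax_1$. It also obeys $x_1^+=ax_2$ whenever its packet is lost. Since $a^4=2$, we get $\mathbb Ex_{1,t+2}^2\ge(1+2\epsilon)\mathbb Ex_{1,t}^2$. This exponential growth is a contradiction, and the claim follows.

Let $G$ be the event that the output meets the cost bound at $q^0$, and let $\mathbb P_j$ be the law under $q^j$. Then $\mathbb P_0(G)\ge1-\beta$ and $\mathbb P_j(G)\le\beta$ for $j\ge1$.

Put $X=e^{37N\epsilon^2}$. Under $\mathbb P_0$, the ratios $\Lambda_j=d\mathbb P_j/d\mathbb P_0$ are independent with mean one. The $\chi^2$ divergence between the two Bernoulli laws is at most $37\epsilon^2$ in either direction. So $\mathbb E_0\Lambda_j^2\le X$ and $\mathbb E_0\Lambda_j^{-1}\le X$. Cauchy–Schwarz now gives
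$$(1-\beta)^2\le\mathbb P_j(G)\,\mathbb E_0\Lambda_j^{-1}\le\beta X,$$
$$1-2\beta\le\frac12\mathbb E_0\Big|\frac1m\sum_j\Lambda_j-1\Big|\le\frac12\sqrt{X/m}.$$
Thus $X\ge1/(2\beta)$ and $X\ge2m$. Multiplying gives $X^2\ge m/\beta$. ∎

*Proof of (b).* Put $k=\lfloor m/2\rfloor$ and $\eta=\sqrt{128\epsilon/k}\le0.01$. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. Greedy selection therefore gives at least $e^{k/8}$ sign vectors $\sigma$ with pairwise distances above $k/4$.

To each $\sigma$ assign the arrival rates $s=\frac12\mathbf 1+\eta(\sigma,-\sigma)$, padding with a zero if $m$ is odd. For two distinct such vectors $s$ and $s'$, the difference $d=s-s'$ satisfies
$$\mathbf 1^\top d=0,\qquad|d|^2>256\epsilon.\tag{12}$$
Each sample law has Kullback–Leibler divergence at most $8Nk\eta^2=1024N\epsilon$ from the law with all rates $1/2$. If the learner's success events at these rates are pairwise disjoint, Fano's inequality gives
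$$(1-\beta)k/8\le1024N\epsilon+\log2.$$
This implies the stated bound. It remains to construct a plant for which the events are disjoint.

Take the state $(z,y,h)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, unit weights, and the dynamics
$$z^+=0,\qquad y_i^+=z_i+\lambda_iu_i,\qquad h^+=\sum_i\lambda_iu_i.$$
This plant is stabilizable at all rates. Start from $(z,0,0)$ with first input $u$, and put $v_i=s_iu_i$. The cost is at least
$$2|z|^2+2z^\top v+v^\top H_qv,\qquad H_q=\operatorname{diag}(c_i)+\mathbf 1\mathbf 1^\top,\quad c_i=3/s_i-1.$$
Equality holds if all later inputs vanish. The optimum is therefore attained at $v^*=-H_q^{-1}z$.

Our rates satisfy $c_i\in[4.88,5.13]$ and $\|H_{q+\epsilon\mathbf 1}-H_q\|\le12.8\epsilon$. So an $\epsilon$-good gain satisfies
$$4|v-v^*|^2+\big(\mathbf 1^\top(v-v^*)\big)^2\le z^\top(H_q^{-1}-H_{q+\epsilon\mathbf 1}^{-1})z\le0.54\,\epsilon|z|^2.\tag{13}$$

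Suppose that one gain is $\epsilon$-good for both $s$ and $s'$. Mark the quantities for $s'$ by primes, and choose $z_i=-c_id_i$. The first input $u$ is the same in both cases, and the right side of (13) is at most $16\epsilon|d|^2$.

Since $\mathbf 1^\top d=0$, we have $v^*=d$. Then (13) gives $|v-d|\le2\sqrt\epsilon|d|\le0.2|d|$, so
$$d^\top u=\sum_i\frac{d_iv_i}{s_i}\ge\Big(\frac1{0.51}-\frac{0.2}{0.49}\Big)|d|^2\ge1.5|d|^2.\tag{14}$$
The Sherman–Morrison formula, $\mathbf 1^\top d=0$ and $|c_i-c_i'|\le12.5|d_i|$ give
$$|\mathbf 1^\top v'^*|=\frac{|\sum_i(c_i-c_i')d_i/c_i'|}{1+\sum_i1/c_i'}\le\frac{14|d|^2}m\le|d|^2.$$
Applying (13) at both rates, we obtain
$$d^\top u=\mathbf 1^\top v-\mathbf 1^\top v'\le8\sqrt\epsilon|d|+|d|^2.$$
Together with (14), this gives $|d|\le16\sqrt\epsilon$, contradicting (12). ∎

*Proof of (c).* Use the rates from (b), where now $\eta\le\epsilon$. For distinct $s$ and $s'$, there is a set $S$ of $\ell>k/4$ links on which $s_i=\frac12+\eta$ and $s_i'=\frac12-\eta$. The scalar plant on $S$ with
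$$a^2=1+\ell\,\frac{1-6\epsilon}{1+6\epsilon}$$
has margin $\epsilon$ at both rates.

Put $\kappa=-\sum_{i\in S}K_i$. By Cauchy–Schwarz, stability at a common arrival rate $\nu=\frac12\pm\eta$ requires
$$(a-\nu\kappa)^2+\nu(1-\nu)\kappa^2/\ell<1.$$
The left side is minimized at $\kappa_\nu=a/(\nu+(1-\nu)/\ell)$. Its minimum is $a^2/(1+\ell\nu/(1-\nu))\ge1-16\epsilon$. Stability thus requires $|\kappa-\kappa_\nu|<4\sqrt\epsilon/\nu\le8.2\sqrt\epsilon$.

The two values of $\kappa_\nu$ differ by at least $7a\eta$. Since $a^2\ge0.22k$, this exceeds $37\sqrt\epsilon$. No gain stabilizes at both rates, so the success events are again disjoint. ∎

**Corollary 2.** For all $m\ge1$ and $0<\epsilon,\beta\le0.01$,
$$N^{\rm ce}\asymp\Big(m^2+\frac1{\epsilon^2}\Big)\log\frac m\beta,\qquad N^*\asymp\frac m\epsilon+\frac1{\epsilon^2}\log\frac m\beta.$$

*Proof.* The upper bounds are Theorems 2 and 4. Theorem 5(a) gives the term $\epsilon^{-2}\log(m/\beta)$ in both lower bounds. For $m<2^{15}$, this term dominates up to a universal constant. For $m\ge2^{15}$, Theorems 3 and 5(b) give the remaining terms. By Corollary 1, the plant in Theorem 3 has margin $\epsilon$. ∎

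**Remark 2.** In this range, CE is optimal in order exactly when $m\epsilon$ stays bounded. This includes the single-link model of [1]. There, Theorem 5(a) shows that the order $\epsilon^{-2}\log(1/\beta)$ cannot be reduced even if the cost may exceed the benchmark by any fixed factor.

## VI. Numerical Examples

The constants in Theorems 3 and 5 are not optimized, but the underlying instability already appears for moderate $m$. Both examples are evaluated in closed form. The rescaling uses the exact factors $\gamma_i=\hat s_i/s_i$, which (11) estimates.

**Example 1.** In the three-link example of Section II-B, the CE gain multiplies the second moment by $1.320$ per step. Rescaling by $\gamma_i=1/9$ reduces this factor to $0.594$.

**Example 2.** Take the scalar plant with $m=100$, $a=10$, $Q=3$, $r=1.03$ and $\hat q_i=0.49$. Then $P(\hat q)=103$ and $K_i(\hat q)=-20/103$. The per-step factors of the second moment are as follows.

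| True rate $q_i$ | 0.49 | 0.48 | 0.47 | 0.46 |
|---|---|---|---|---|
| CE gain | 0.952 | 0.951 | 1.024 | 1.172 |
| Rescaled gain | 0.952 | 0.915 | 0.879 | 0.845 |

Theorem 1 guarantees stability for a common overestimate of up to $1/99$. An overestimate of $0.02$ already destabilizes this loop.

## VII. Conclusion

The safety of overestimation proved in [1] extends without conditions to two independent links and no further. With many links, CE needs order $m^2\log m$ samples per link in the worst case, whereas a rescaled gain needs order $m$. The latter order is optimal for the cost guarantee of Definition 1, and for stabilizing all scalar plants from common data.

The lower bounds concern static gains learned offline and do not cover adaptive controllers. We also leave open whether an unrestricted learner can stabilize a single plant, known in advance, with $o(m)$ samples per link at a fixed margin.
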